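# SELECTION OF STATIONARY EQUILIBRIA IN DYNAMIC GAMES WITH COMPLEMENTARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which stationary equilibrium is selected by the best response dynamic of Pęski and Szentes. We consider large population dynamic games with strategic complementarities, in which agents interact through the effect of the type distribution on payoffs. An equilibrium is *dominant* if play converges to it from all initial plans that contain recurrent, possibly very sparse, episodes of that equilibrium. At most one equilibrium is dominant. If two stationary equilibria are stable and the rest are unstable, then one of the two is dominant when revisions are sufficiently rare. This holds at every discount rate and for all but one value of a subsidy. For all but countably many subsidies, we find the critical revision rate above which selection fails. For patient agents whose types move one step at a time, we obtain selection among any number of equilibria in two cases: when a potential has a strict maximizer, and, for almost every subsidy, when adjustment costs are entropic. An example shows that a dominant equilibrium need not exist in general.

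## 1. Introduction

Dynamic games with a large population often have several stationary equilibria. Pęski and Szentes (2013) propose a theory of learning for such games. Each agent holds a plan for the entire future, and from time to time she replaces it with a best response to the plans of the others. They derive a test of local stability. A local test cannot choose between two equilibria that both pass it. In static games, models of learning do make this choice (Kandori, Mailath and Rob 1993; Young 1993; Ellison 1993). We show that, in broad classes of dynamic games, the revision of plans makes it as well.

In our model, each agent controls the evolution of her own type, and higher types are more attractive when the others have higher types. Call a stationary equilibrium *dominant* if play converges to it whenever the initial plans contain recurrent episodes, of some fixed length, during which the population is close to that equilibrium. The episodes may occupy a vanishing fraction of the calendar. The initial type distribution and the plans for all other dates are arbitrary. Plans drawn at random with full support contain episodes of every stationary equilibrium. Thus, at most one equilibrium is dominant, and it is reached from random plans with probability one.

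The reason for selection is that a plan is a function of the date. The best action at one date depends on what the others plan for nearby dates, so the calendar behaves like a line of locations in a model of contagion. As agents revise, the beginning and the end of a planned boom move. If the end moves forward faster than the beginning, the boom grows. Two features separate this problem from spatial contagion. First, the past and the future enter incentives differently, so the two ends move at unrelated speeds. Second, the present also moves along the calendar, and no revision can change the current state.

The main result (Theorem 1) concerns games with two stable stationary equilibria, all others being unstable. There is a threshold for a subsidy to high types. When revisions are sufficiently rare, the high equilibrium is dominant above the threshold and the low equilibrium is dominant below it. The result needs no potential, no symmetry, and no restriction on the discount rate. For all but countably many subsidies, Theorem 2 gives the critical revision rate above which no equilibrium is dominant. This rate is infinite exactly when a perfect foresight path leads to the selected equilibrium from the other stable one.

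The next two results allow any number of equilibria. They assume that agents are patient and that types move one step at a time, and they hold at every revision rate. If the game has a potential, an equilibrium that maximizes it by a margin proportional to the discount rate is dominant (Theorem 3). If adjustment costs are entropic, then for almost every subsidy a dominant equilibrium exists, with or without a potential (Theorem 4). Some restriction is necessary: Theorem 5 exhibits a game that has no dominant equilibrium on a whole interval of subsidies.

Our model is narrower than that of Pęski and Szentes. Transition rates do not depend on the population, and payoffs depend on the types of the others but not on their actions. We study only the dynamic in which plans are observed.

The question whether history or expectations determine the long run goes back to Krugman (1991) and Matsuyama (1991). Perfect foresight dynamics select an equilibrium of a static game when frictions are small (Matsui and Matsuyama 1995; Hofbauer and Sorger 1999; Oyama, Takahashi and Hofbauer 2008; Takahashi 2008). They do not rank two steady states if neither can be reached from the other, or if each can. Our criterion covers these cases, and it generically agrees with theirs in the remaining one. Aggregate shocks make equilibrium behavior unique (Frankel and Pauzner 2000; Burdzy, Frankel and Pauzner 2001), but that behavior depends on history unless frictions vanish. In mean field games with complementarities, monotone iteration finds the extreme equilibria (Adlakha and Johari 2013; Dianetti et al. 2021). Finite-horizon potential games admit selection by vanishing common noise (Cecchin and Delarue 2022) and, under complementarities, by finite-player approximation (*A selection principle*, 2026).

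The idea of selection by traveling fronts comes from the spatial dominance of Hofbauer (1999) and the contagion arguments of Morris (2000), Lee and Valentinyi (2000) and Pęski (2021). Fronts in monotone bistable systems are studied by Fife and McLeod (1977) and Fang and Zhao (2015). The comparison of two front speeds appears in Gal'perin's work on cellular automata (see Gács and Törmä 2018). We use these ideas, but the proofs do not rely on those papers.

Section 2 presents the model and Section 3 an example. Section 4 defines fronts and their speeds. Sections 5 and 6 state the selection results, and Section 7 the counterexample. Section 8 concludes. The proofs of the theorems are in the Appendix.

## 2. Model

**2.1. Dynamic game.** Time is continuous, and agents discount at rate $r>0$. There are finitely many populations $j$, each a continuum of mass one. An agent in population $j$ has a type in $\{0,\dots,n_j\}$. The *state* is the vector $v$ whose coordinate $v_{jk}$, $1\le k\le n_j$, is the share of population $j$ with type at least $k$.

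The set of states $X\subseteq[0,1]^n$ is compact, convex, and closed under the coordinatewise minimum $\wedge$ and maximum $\vee$. Inequalities, infima and limits are coordinatewise, $\ll$ means strict inequality in every coordinate, and $|\cdot|$ is the maximum norm. We identify numbers with constant vectors, and vectors with constant paths.

An agent of type $\theta$ chooses an action $a$ from a compact set and receives the flow payoff $g(a,\theta,v)$. She moves to type $\theta'$ of her population at a rate $\gamma(\theta';a,\theta)$ that is continuous in $a$. A *plan* assigns an action to each date and type. A path of states is *feasible* if it is generated by some initial state and some distribution of plans.

**2.2. Best responses and equilibrium.** A prediction is a measurable path $x:[0,\infty)\to X$. Write $S_tx=x(t+\cdot)$. We assume that the Bellman equation has a unique maximizer, so the best response at horizon $h$ depends only on $S_hx$. Let $B(v,x)$ be the path of a population that starts from $v$ and follows the best response to $x$. Then

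$$B(v,x)(0)=v,\qquad B(v,x)(t+h)=B\big(B(v,x)(t),S_tx\big)(h).\tag{2.1}$$

An *equilibrium path* from $v$ is a solution of $x=B(v,x)$. A *stationary equilibrium* is a constant equilibrium path.

**Assumption 1** (complementarities). $B$ is nondecreasing in $(v,x)$.

**Assumption 2** (fading influence). There are $K,\rho>0$ such that

$$|B(v,x)(h)-B(v',x')(h)|\le Ke^{-\rho h}|v-v'|+K\int_0^\infty e^{-\rho|h-u|}\,|x(u)-x'(u)|\,du .$$

We take $K$ so large that all feasible paths are $K$-Lipschitz. For $x:\mathbb R\to X$, define the response of a population that has been best responding forever:

$$\Phi x(t)=\lim_{T\to\infty}B(v,S_{t-T}x)(T).$$

By (2.1) and Assumption 2, the limit exists and does not depend on $v$. Moreover,

$$\Phi x(t+h)=B(\Phi x(t),S_tx)(h),\qquad |B(v,S_tx)(h)-\Phi x(t+h)|\le Ke^{-\rho h}.\tag{2.2}$$

The operator $\Phi$ maps a constant $v$ to a constant $\varphi(v)$. The stationary equilibria are the fixed points of the nondecreasing map $\varphi$. Hence there is a smallest one, $L$, and a largest one, $H$.

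Let $e$ be an interior stationary equilibrium at which $\varphi$ is differentiable. We call $e$ *stable* if the spectral radius of $D\varphi(e)$ is below one, and *unstable* if it is above one. (This matrix corresponds to frequency zero in the test of Pęski and Szentes.) The game is *bistable* if $L\neq H$, both are stable, and all other stationary equilibria are unstable.

To exclude ties, we let the game depend on a *subsidy* $b$ in a bounded open interval $J$.

**Assumption 3.** Assumptions 1 and 2 hold for all $b\in J$ with common constants, and $B^b$ is nondecreasing in $b$. There is $\kappa>0$ such that, for all $x$ and all $b<b'$,

$$(b'-b)/\kappa\le\Phi^{b'}x-\Phi^bx\le\kappa(b'-b).$$

**2.3. Ladder games.** In a *ladder game*, types move one step at a time. Dropping the index $j$, type $k-1$ chooses the rate $a_k$ of moving up, at flow cost $C_k^+(a_k)$. Type $k$ chooses the rate $d_k$ of moving down, at flow cost $C_k^-(d_k)$. Each cost function is defined on an open subinterval of $(0,\infty)$. It has a continuous positive second derivative, its first derivative takes all real values, and its minimum is zero.

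Before costs, the flow payoff of type $k$ exceeds that of type $k-1$ by $f_k(v)=f_k^0(v)+b$. The function $f^0$ is continuously differentiable and nondecreasing in the whole state $v$. We restrict the rates to compact intervals that are large enough never to bind.

**Lemma 1.** *Ladder games satisfy Assumptions 1–3.*

**2.4. Revision dynamics.** Each agent receives revision opportunities at Poisson rate $\lambda>0$. Let $x^\tau(t)$, $t\ge\tau$, be the state at date $t$ if all plans held at time $\tau$ are carried out. An agent who revises at time $\tau$ adopts the best response to $x^\tau$. Revising agents are a representative sample of the population, so

$$x^\tau(t)=e^{-\lambda\tau}x^0(t)+\int_0^\tau\lambda e^{-\lambda(\tau-\sigma)}\,B\big(x^\sigma(\sigma),S_\sigma x^\sigma\big)(t-\sigma)\,d\sigma .\tag{2.3}$$

For each feasible $x^0$ there is a unique solution (Appendix C). The realized state is $x^\tau(\tau)$.

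Say that $x^0$ has *$(\ell,\eta)$-episodes of $e$* if there are dates $t_k\uparrow\infty$ with $t_{k+1}/t_k\to1$ such that $|x^0(t)-e|\le\eta$ whenever $|t-t_k|\le\ell$. The dates $t_k=k^2$ are allowed.

**Definition.** A stationary equilibrium $e$ is *$\lambda$-dominant* if there are $\ell,\eta>0$ such that $x^\tau(\tau)\to e$ for every feasible $x^0$ with $(\ell,\eta)$-episodes of $e$.

By Assumption 2, playing the actions of $e$ for a long enough time brings any state close to $e$. A plan that alternates between the actions of two equilibria therefore has episodes of both. Hence at most one equilibrium is $\lambda$-dominant.

Similarly, let a common initial plan be constant on unit intervals, with values drawn independently from one distribution with full support. Each long block of draws stays close to the actions of $e$ with positive probability. By the law of large numbers, $x^0$ almost surely has $(\ell,\eta)$-episodes of $e$. So play converges almost surely to the dominant equilibrium, if there is one. This is true even if the draws put nearly all their weight on the actions of another equilibrium.

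## 3. Example

There is one population with types $0$ and $1$, and the payoff advantage of type $1$ is $f(v)=v-\frac12+b$. Each agent may choose her type anew at rate $\mu$, subject to logistic taste shocks. Formally, a switching rate $\mu p$ in either direction costs

$$\frac{\mu\nu}{r+\mu}\big[p\log p+(1-p)\log(1-p)+\log2\big].$$

Let $\Lambda(y)=1/(1+e^{-y})$, and let $W'$ be exponential with rate $r+\mu$. The best response to $x$ chooses type $1$ with probability $p(t)$ and generates the path $z$, where

$$p(t)=\Lambda\big(\mathbb E f(x(t+W'))/\nu\big),\qquad \dot z=\mu(p-z).\tag{3.1}$$

Thus $\varphi(v)=\Lambda(f(v)/\nu)$. If $\nu<1/4$, the game is bistable for all $b$ in a symmetric interval around zero.

If $r$ is large, every equilibrium path satisfies $\dot x=\mu(\varphi(x)-x)+O(1/r)$. No such path leads from $L$ to $H$ or from $H$ to $L$. Under perfect foresight, history decides.

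Theorem 1 below gives a threshold subsidy $b^*$. The game is invariant under $(v,b)\mapsto(1-v,-b)$, so $b^*=0$. Hence, at every discount rate, sufficiently rare revisions select $H$ if $b>0$ and $L$ if $b<0$. In the selected equilibrium, most agents hold the risk-dominant type.

## 4. Fronts

It is convenient to let paths leave $X$. Let $\pi:\mathbb R^n\to X$ truncate each coordinate to $[0,1]$ and then replace $v_{jk}$ by $\min_{l\le k}v_{jl}$. This map is nondecreasing, 1-Lipschitz, and equal to the identity on $X$. We always apply $\pi$ to the arguments of $B$, $\Phi$ and $\varphi$.

At dates far ahead of the present, (2.3) is close to $\partial_\tau x=\lambda(\Phi x-x)$. A shape that travels along the calendar, $x^\tau(t)=\psi(t-\lambda c\tau)$, solves this equation if $\psi=\Phi_c\psi$, where

$$\Phi_c\psi(t)=\int_0^\infty e^{-s}\,\Phi\psi(t+cs)\,ds .$$

A bounded measurable $\psi:\mathbb R\to\mathbb R^n$ is a *lower profile at speed $c$* if $\Phi_c\psi\ge\psi+\delta$ for some $\delta>0$. Its *height* $p=\sup_t\psi(t)$ satisfies $\varphi(p)\ge p+\delta$. Hence $\varphi^k(p)$ increases to a stationary equilibrium $e\gg p$, and we say that $\psi$ *reaches* $e$. A lower profile is

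- a *rising front* if it is nondecreasing and $\psi\le0$ near $-\infty$;
- a *falling front* if it is nonincreasing and $\psi\le0$ near $+\infty$;
- a *bump* if $\psi\le0$ outside a bounded set.

An *upper profile* satisfies $\Phi_c\chi\le\chi-\delta$. It has *depth* $q=\inf_t\chi(t)$ and reaches $\lim_k\varphi^k(q)$. It is a rising front if it is nondecreasing and $\chi\ge1$ near $+\infty$. It is a falling front if it is nonincreasing and $\chi\ge 1$ near $-\infty$. It is a bump if $\chi\ge1$ outside a bounded set.

**Proposition 1.** *Let Assumptions 1 and 2 hold. If $e$ is reached by a lower bump and by an upper bump, each at a speed less than $1/\lambda$, then $e$ is $\lambda$-dominant.*

In a bistable game, define the speeds of the beginning and of the end of a boom:

$$c^\uparrow=\inf\{c:\text{a rising lower front at speed $c$ reaches }H\},$$

$$c^\downarrow=\sup\{c:\text{a falling lower front at speed $c$ reaches }H\}.$$

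They do not depend on $\lambda$.

## 5. Selection between two stable equilibria

**Theorem 1.** *Let Assumptions 1–3 hold, and let the game be bistable for each $b\in J$. Both speeds are finite, $c^\uparrow$ is strictly decreasing in $b$, and $c^\downarrow$ is strictly increasing. Let*

$$b^*=\inf\{b\in J:c^\uparrow(b)<c^\downarrow(b)\},$$

*with $b^*=\sup J$ if the set is empty. If $b>b^*$, then $H$ is $\lambda$-dominant for all sufficiently small $\lambda$. If $b<b^*$, the same is true of $L$.*

The next result says how small $\lambda$ must be, and it relates the speeds to perfect foresight.

**Theorem 2.** *Under the hypotheses of Theorem 1, the following hold for all but countably many $b$. Let $c^*=\min\{c^\uparrow,c^\downarrow\}$.*

1. *If $\lambda c^*<1$, the equilibrium selected in Theorem 1 is $\lambda$-dominant. If $\lambda c^*>1$, no equilibrium is $\lambda$-dominant.*
2. *An equilibrium path from $L$ converges to $H$ for some such path if and only if $c^\uparrow<0$. Some equilibrium path from $H$ converges to $L$ if and only if $c^\downarrow<0$.*

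Thus, perfect foresight depends on the signs of the two speeds, and selection depends on their order. If a transition is possible in one direction only, its destination is dominant at every revision rate. If transitions are possible in both directions, one equilibrium is still dominant at every revision rate. If no transition is possible, selection holds up to the rate $1/c^*$. Above that rate, a planned transition can be postponed faster than time passes.

**5.1. Sketch of the proof.** Fix a speed $c$. Force the path to be very low before date $0$ and very high after a distant date $T$, and solve $x=\Phi_cx$ in between. The solution is monotone and bounded, so it is almost constant on some long interval. Cut it there. After a small change of the subsidy, the left part is a lower front and the right part is an upper front.

A front cannot reach an unstable equilibrium. Hence, at each speed, either a lower front reaches $H$ or an upper front reaches $L$. Comparing rising and falling fronts, we find that one of the two equilibria is reached from both sides at a common speed. These two fronts can be joined into a bump.

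Each episode in the initial plans contains a copy of the bump, and the bump can travel at any speed in a small interval. Eventually such copies cover all horizons that are not too short. The last step of Proposition 1 shows that the gap between those horizons and the present closes.

## 6. Selection with patient agents

A ladder game has a *potential* if $f=\nabla F$ for some function $F$. For a stationary equilibrium $e$, let $\Pi(e)$ be $F(e)$ minus the total flow of adjustment costs paid in $e$.

**Theorem 3.** *Consider a ladder game with a potential. There is a constant $D$, independent of $r$, with the following property. If a stationary equilibrium $e$ satisfies*

$$\Pi(e)>Dr+\sup\{\Pi(e'):e'\neq e\text{ is a stationary equilibrium}\},$$

*then $e$ is $\lambda$-dominant for every $\lambda>0$.*

Costs are *entropic* if each has the form $C(a)=a\log(a/\bar a)-a+\bar a$. The free rate $\bar a>0$ may differ across populations, types and directions.

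**Theorem 4.** *Consider a ladder game with entropic costs. For Lebesgue almost every $b$, there is $\bar r>0$ such that, for each $r<\bar r$, some stationary equilibrium is $\lambda$-dominant for every $\lambda>0$.*

Theorem 4 imposes nothing on $f$ beyond the definition of a ladder game. In this respect, it resembles the limit uniqueness theorem for static global games (Frankel, Morris and Pauzner 2003).

Both proofs construct bumps at speed zero. For Theorem 3, an energy identity compares the potential at the two ends of a front. For Theorem 4, the undiscounted best response commutes with the reversal of time, so every rising front yields a falling one.

## 7. A game without a dominant equilibrium

**Theorem 5.** *There is a ladder game with a potential, and with two populations of two types each, such that no stationary equilibrium is $\lambda$-dominant for any $\lambda>0$ and any $b$ in an interval around zero.*

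The game consists of two weakly linked copies of the example in Section 3. A boom in one population lasts only if the other population booms at the same dates. The populations switch types at different rates, so their planned booms drift apart, and then each of them shrinks. The same happens to slumps. A related erosion in two stages is known for cellular automata (Gács and Törmä 2018, Example 4).

## 8. Conclusions

When agents revise plans for the whole future, an equilibrium can spread from some dates to others. In bistable games with complementarities and rare revisions, this selects one equilibrium at every discount rate, except at one value of the subsidy. With more equilibria, selection holds in two classes of games with patient agents, and it fails in general. We do not know whether repeated shocks to plans restore a unique prediction in games like that of Section 7.

## Appendix A. Proof of Lemma 1

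Fix a population and a prediction $x$. Let $V_k(t)$ be the value of type $k$, and let $y_k=V_k-V_{k-1}$.

*A bound on $y$.* An agent can use the costless rates until she meets an independent optimizing agent who started from another type, and imitate her afterwards. Types move one step at a time, so they meet by the time the first agent has visited both ends of the ladder. This time has a bounded expectation, and the flow loss until then is at most $n\max|f|$. Hence $|y|\le Y$, where $Y$ does not depend on $x$, on $r$, on $b\in J$, or on the compact action sets. Choose those sets to contain the maximizers below for all $|y|\le Y$.

*The equations.* Define

$$N_k^+(y)=\max_a\,[ay-C_k^+(a)],\qquad N_k^-(y)=\max_d\,[-dy-C_k^-(d)].$$

The maximizers $a_k=(N_k^+)'$ and $d_k=-(N_k^-)'$ are positive and continuously differentiable, with $a_k'>0>d_k'$. Let $G_k(y)=N_{k+1}^+(y_{k+1})+N_k^-(y_k)$, omitting the terms that do not exist. Let $m_k=z_k-z_{k+1}$ be the mass of type $k$, where $z_0=1$ and $z_{n_j+1}=0$. The Bellman equation and the law of motion of the best response path $z$ are

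$$-\dot y_k=f_k(x)-ry_k+G_k(y)-G_{k-1}(y),\tag{A.1}$$

$$\dot z_k=a_k(y_k)\,m_{k-1}-d_k(y_k)\,m_k.\tag{A.2}$$

Given rates $(a,d)$, define the matrix $Q$ by

$$(Q\xi)_k=a_k\xi_{k-1}-(a_k+d_k)\xi_k+d_k\xi_{k+1},\qquad \xi_0=\xi_{n_j+1}=0 .$$

It generates a random walk that is killed when it leaves $\{1,\dots,n_j\}$. Suppose the rates vary over time within a compact subset of $(0,\infty)$. Then the walk is killed within one unit of time with probability bounded away from zero. Therefore the propagators of $Q$ and $Q^\top$ over a time $t$ are nonnegative, have norm at most $Ce^{-\rho t}$, and have diagonal entries at least $e^{-Ct}$, for some constants $C,\rho>0$.

Consider two solutions $(y,z)$ and $(\tilde y,\tilde z)$, with payoff paths $f,\tilde f$ and discount rates $r,\tilde r$. By the mean value theorem,

$$-\frac{d}{dt}(y-\tilde y)=(Q_1^\top-r)(y-\tilde y)+(f-\tilde f)+(\tilde r-r)\tilde y,\qquad \frac d{dt}(z-\tilde z)=Q_2(z-\tilde z)+\Delta,$$

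where $Q_1,Q_2$ have the form above and

$$\Delta_k=\big(a_k(y_k)-a_k(\tilde y_k)\big)\tilde m_{k-1}-\big(d_k(y_k)-d_k(\tilde y_k)\big)\tilde m_k .$$

The term $\Delta_k$ is $y_k-\tilde y_k$ times a bounded nonnegative coefficient. Solve the first equation backward from $+\infty$ and the second forward. Nonnegativity of the propagators shows that $B$ is nondecreasing in $(v,x,b)$. Their decay gives Assumption 2, because

$$\int_0^{h\wedge u}e^{-\rho(h-s)}e^{-\rho(u-s)}\,ds\le \frac{e^{-\rho|h-u|}}{2\rho}.$$

It also gives the upper bound in Assumption 3. Along $\Phi x$, every mass $m_k$ is bounded away from zero, and so is the coefficient in $\Delta_k$. The bound on the diagonal entries then gives the lower bound in Assumption 3. $\square$

We record three consequences for Appendix E.

- For each $r\ge0$, the system (A.1)–(A.2) has at most one bounded solution on $\mathbb R$.
- The solution is Lipschitz in $r$, uniformly in $x$ and $t$. Hence it extends to $r=0$, where Assumptions 1–3 still hold.
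- For a constant prediction $v$, the solution $(y(v),\varphi(v))$ is continuously differentiable in $(v,b,r)$, and $\varphi(v)$ is interior. Differentiability follows from the implicit function theorem, since $Q^\top-r$ and $Q$ are invertible.

## Appendix B. Profiles

Each statement about lower profiles has a counterpart for upper profiles, which is proved by reversing the order. The following properties are immediate from Assumptions 1 and 2.

**(P1)** $\Phi_c$ preserves order, commutes with shifts, and equals $\varphi$ on constants. Hence it preserves monotonicity in $t$. If $\psi$ is nondecreasing (nonincreasing), then $\Phi_c\psi$ is nondecreasing (nonincreasing) in $c$.

**(P2)** $\Phi_c\psi$ is $X$-valued and $K$-Lipschitz, and $|\Phi_c\psi-\Phi_{c'}\psi|\le K|c-c'|$.

**(P3)** $|\Phi_c\psi-\Phi_c\psi'|$ is at most the convolution of $|\psi-\psi'|$ with a fixed integrable kernel. The same holds for each iterate $\Phi_c^N$. In particular, these operators are continuous under bounded pointwise convergence.

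**Lemma 2.** *If a lower profile $\psi$ at speed $c$ reaches $e$, then $\Phi_c^N\psi\uparrow e$ pointwise. Suppose also that an upper profile $\chi$ at speed $c$ reaches $e'$. If $\psi$ and $\chi$ are both rising fronts, both falling fronts, or both bumps, then $e\le e'$.*

*Proof.* By (P2), $\Phi_c\psi\ge S_s\psi$ for $|s|\le\delta/K$. By induction, $\Phi_c^N\psi\ge S_s\psi$ for $|s|\le N\delta/K$. The increasing sequence $\Phi_c^N\psi$ therefore converges to a fixed point of $\Phi_c$ that lies between the height $p$ and $e$. This fixed point is at least $\varphi^k(p)$ for each $k$, so it equals $e$.

For the second claim, shift $\psi$ so that, at every date, $\psi\le0$ or $\chi\ge1$. Then $\pi\psi\le\pi\chi$. Apply $\Phi_c^N$ and let $N\to\infty$. $\square$

**Lemma 3.** *Let $c\in\mathbb R$, $|\beta|\le1$ and $\varepsilon>0$. There are $v\in\mathbb R^n$ and nondecreasing paths $\psi,\chi$ such that*

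$$\Phi_c\psi+\beta\ge\psi-\varepsilon,\qquad\Phi_c\chi+\beta\le\chi+\varepsilon .$$

*The path $\psi$ equals $-1$ near $-\infty$ and $v$ near $+\infty$. The path $\chi$ equals $v$ near $-\infty$ and $2$ near $+\infty$. The same holds for nonincreasing paths, with the ends exchanged.*

*Proof.* By (P3), there are $R,\eta>0$ with the following property: if two paths in $[-1,2]^n$ are $\eta$-close on $[t-R,t+R]$, their images under $\Phi_c$ are $\varepsilon$-close at $t$.

Let $\Psi x$ equal $-1$ before date $0$, equal $\Phi_cx+\beta$ on $[0,T]$, and equal $2$ after $T$. The operator $\Psi$ preserves order and maps nondecreasing paths to nondecreasing paths. Its iterates from the constant $-1$ increase to a nondecreasing fixed point $x$.

Each coordinate of $x$ has total variation $3$. So, for large $T$, there is an interval $[t_0-R,t_0+R]\subseteq[0,T]$ on which $x$ varies by at most $\eta$. Let

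$$v=x(t_0),\qquad\psi(t)=x(t\wedge t_0),\qquad\chi(t)=x(t\vee t_0).$$

For $t\le t_0$, we have $\Phi_c\psi(t)+\beta\ge\Phi_cx(t)+\beta-\varepsilon\ge\psi(t)-\varepsilon$. The inequality extends to $t>t_0$, because $\Phi_c\psi$ is nondecreasing and $\psi$ is constant there. The arguments for $\chi$ and for nonincreasing paths are the same. $\square$

**Corollary 1.** *Let Assumption 3 hold, and let $b<b'$. For each speed and each direction, game $b'$ has a lower front and game $b$ has an upper front such that the height of the first equals the depth of the second.*

*Proof.* Apply Lemma 3 to the game $(b+b')/2$, with $\beta=0$ and $\varepsilon<(b'-b)/(2\kappa)$. $\square$

**Lemma 4.** *If a rising and a falling lower front at speed $c$ both reach $e$, then a lower bump at speed $c$ reaches $e$.*

*Proof.* Let $p\ll e$ be the maximum of the two heights. For a set $I$, let $P_I$ equal $p$ on $I$ and $-1$ elsewhere.

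After applying $\pi$, the path $P_{[0,\infty)}$ lies above a shift of the rising front. By Lemma 2, there is $\varepsilon>0$ such that $\Phi_c^NP_{[0,\infty)}\ge p+2\varepsilon$ at date $0$ for all large $N$. By (P1), this holds on all of $[0,\infty)$. The same argument applies to $(-\infty,0]$. Fix $N$ and $\varepsilon$ that work for both.

Let $P=P_{[-M,M]}$. Within distance $M$ of any date in $[-M,M]$, this path agrees with $P_{[-M,\infty)}$ or with $P_{(-\infty,M]}$. By (P3), $\Phi_c^NP\ge p+\varepsilon$ on $[-M,M]$ if $M$ is large.

Let $\Psi x$ equal $\Phi_cx-\delta$ on $[-T,T]$ and $-1$ elsewhere. By (P2) and (P3), $\Psi^NP\ge P$ if $\delta>0$ is small and $T>M$ is large. Then $\psi=\max_{0\le k<N}\Psi^kP$ satisfies $\Psi\psi\ge\psi$, so it is a lower bump. Its height lies between $p$ and $e$, so it reaches $e$. $\square$

**Lemma 5.** *No profile reaches an unstable equilibrium. If $e$ is stable, there is $u\gg0$ such that, for all small $\varepsilon>0$, the constants $e-\varepsilon u$ and $e+\varepsilon u$ are a lower and an upper profile that reach $e$.*

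*Proof.* The matrix $D\varphi(e)$ is nonnegative. If $e$ is unstable, there is an eigenvector $u\ge0$ with an eigenvalue above one. For small $\varepsilon$, we have $\varphi(e-\varepsilon u)\le e-\varepsilon u$. This follows from differentiability in the coordinates with $u_i>0$, and from monotonicity in the others. Any $p\ll e$ lies below such a point, so $\varphi^k(p)$ cannot converge to $e$.

If $e$ is stable, let $u=(I-D\varphi(e))^{-1}1\gg0$. Then $\varphi(e-\varepsilon u)=e-\varepsilon u+\varepsilon+o(\varepsilon)$. This is at least $e-\alpha\varepsilon u$ for a fixed $\alpha\in(0,1)$ and all small $\varepsilon$. Iteration proves the claim. $\square$

## Appendix C. Proof of Proposition 1

Let $\mathcal Vx$ denote the right-hand side of (2.3), for bounded continuous $x$. The operator $\mathcal V$ preserves order. By Assumption 2,

$$\sup_t|(\mathcal Vx-\mathcal V\tilde x)^\tau(t)|\le C\int_0^\tau\sup_t|x^\sigma(t)-\tilde x^\sigma(t)|\,d\sigma .$$

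Hence its iterates from any starting point converge to the unique solution $x$. This solution is $X$-valued and $K$-Lipschitz in $t$. We obtain a *comparison principle*: if $\underline x\le\mathcal V\underline x$ for $\tau\le T$, then $\underline x\le x$ for $\tau\le T$. The same holds with the inequalities reversed.

Let $\psi$ be a lower bump at speed $c<1/\lambda$ that reaches $e$. Let it have margin $\delta$ and height $p$, and let $\psi\le0$ outside $[-M,M]$. We find $\ell,\eta$ such that $(\ell,\eta)$-episodes of $e$ imply $\liminf_\tau x^\tau(\tau)\ge e$. The upper bump gives the opposite bound in the same way.

**Step 1: Each episode carries a moving bump.** Choose $\ell>M$ and a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $[-M,M]$, equals $1$ outside $[-\ell,\ell]$, and satisfies $(|c|+1)|\zeta'|\le\delta/4$. Let $\eta=\delta/2$. Choose $R>0$ with $Ke^{-\rho R}\le\delta/4$. Choose $0<\varepsilon\le\min\{1,\delta/(2K)\}$ with $\lambda(c+\varepsilon)<1$.

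For $|\tilde c-c|\le\varepsilon$, define

$$\chi=\Phi_{\tilde c}\psi-\delta/2-\zeta .$$

Then $\chi\le e-\eta$ everywhere, and $\chi\le0$ outside $[-\ell,\ell]$. By (P2), $\chi\ge\psi$ on $[-M,M]$, so $\pi\chi\ge\pi\psi$ everywhere. Integration by parts gives $\Phi_{\tilde c}\psi-\tilde c\,(\Phi_{\tilde c}\psi)'=\Phi\psi$. Therefore

$$\chi-\tilde c\,\chi'\le\Phi\chi-\delta/4 .$$

Let $\underline x^\tau(t)=\chi(t-t_k-\lambda\tilde c\tau)$, where $t_k$ is the center of an episode. Then $\underline x^0\le x^0$. Integrating the last inequality gives

$$\underline x^\tau(t)\le e^{-\lambda\tau}x^0(t)+\int_0^\tau\lambda e^{-\lambda(\tau-\sigma)}\big[\Phi\underline x^\sigma(t)-\delta/4\big]\,d\sigma .\tag{C.1}$$

Suppose that

$$t_k+\lambda\tilde cT-\ell\ge T+R,\tag{C.2}$$

and let $\tau\le T$. If $t\ge\tau+R$, then (2.2) shows that the right-hand side of (C.1) is at most $(\mathcal V\underline x)^\tau(t)$. If $t<\tau+R$, then (C.2) and $\lambda\tilde c<1$ give $\underline x^\tau(t)\le0\le(\mathcal V\underline x)^\tau(t)$. By comparison, $\underline x^T\le x^T$.

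**Step 2: Long horizons.** Define

$$w(h)=\liminf_{\tau\to\infty}x^\tau(\tau+h),\qquad h\ge0 .$$

This path is $X$-valued and Lipschitz. Fix $h\ge R+2\ell$ and $\xi\in[-M,M]$. Recall that $1-\lambda c>0$ and $t_{k+1}/t_k\to1$. Hence, for every large $T$, there are $k$ and $\tilde c$ with $|\tilde c-c|\le\varepsilon$ such that

$$t_k+\lambda\tilde cT+\xi=T+h .$$

Then (C.2) holds, so $x^T(T+h)\ge\chi(\xi)\ge\psi(\xi)$. Since $\xi$ is arbitrary and $w\ge0$, we get $w(h)\ge p$ for all $h\ge R+2\ell$.

**Step 3: An inequality for $w$.** Let $z=B(w(0),w)$. Let $w^T(h)=\inf_{\tau\ge T}x^\tau(\tau+h)$, so that $w^T\uparrow w$. By (2.3) and Assumption 1, for $\tau\ge T$,

$$x^\tau(\tau+h)\ge\int_0^{\tau-T}\lambda e^{-\lambda u}\,B(w^T(0),w^T)(h+u)\,du .$$

Let $\tau\to\infty$, and then let $T\to\infty$. This gives

$$w(h)\ge\int_0^\infty\lambda e^{-\lambda u}z(h+u)\,du .\tag{C.3}$$

**Step 4: The present.** For all $h\in\mathbb R$, define

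$$\underline z(h)=\inf\{z(h'):h'\ge h\vee0\},\qquad\underline w(h)=\int_0^\infty\lambda e^{-\lambda u}\,\underline z(h+u)\,du .$$

Both paths are nondecreasing and $X$-valued. By (C.3), $\underline w\le w$ on $[0,\infty)$.

We claim that $\underline z(h_0)=\underline z(0)$ for some $h_0>0$. Consider a coordinate $i$. If $z_i(0)>\inf z_i$, the claim for this coordinate follows from continuity. Otherwise $z_i$ is minimal at $0$. Since $z(0)=w(0)$, inequality (C.3) says that $z_i(0)$ is at least an average of $z_i$. Thus $z_i$ is constant, and the claim holds again.

Take $t\in\mathbb R$ and $t'\ge t\vee0$. By (2.1) and Assumption 1,

$$z(t'+h_0)=B(z(t'),S_{t'}w)(h_0)\ge B(\underline z(t),S_t\underline w)(h_0).$$

The infimum of the left-hand side over $t'$ is $\underline z((t\vee0)+h_0)$. By the claim, this equals $\underline z(t+h_0)$. Iterating the resulting inequality, we get, for each $N$,

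$$\underline z(t)\ge B\big(\underline z(t-Nh_0),S_{t-Nh_0}\underline w\big)(Nh_0).$$

Letting $N\to\infty$ yields $\underline z\ge\Phi\underline w$. Therefore, by (P1),

$$\underline w\ge\Phi_{1/\lambda}\underline w\ge\Phi_c\underline w .$$

By Step 2 and Assumptions 1 and 2, $\liminf_{h\to\infty}z(h)\ge\varphi(p)\gg p$. So $\underline w$ lies above a shift of $\psi$. Apply $\Phi_c^N$ and use Lemma 2 to get $\underline w\ge e$. In particular, $w(0)\ge e$. $\square$

## Appendix D. Proofs of Theorems 1 and 2

**D.1. Proof of Theorem 1.** By Lemma 5, every profile reaches $L$ or $H$. By (P1) and (P2), the speeds at which each of the following four kinds of fronts exists form an open half-line:

| | rising | falling |
|---|---|---|
| lower front that reaches $H$ | $(c^\uparrow,\infty)$ | $(-\infty,c^\downarrow)$ |
| upper front that reaches $L$ | $(-\infty,\hat c^\uparrow)$ | $(\hat c^\downarrow,\infty)$ |

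These sets are nonempty. For example, take $p=H-\varepsilon u$ from Lemma 5, and let $\psi$ equal $p$ on $[0,\infty)$ and $-1$ elsewhere. As $c\to\infty$, $\Phi_c\psi(0)\to\varphi(p)\gg p$. So $\psi$ is a rising lower front for large $c$. The other three cases are symmetric. By Lemma 2, the two sets in each column are disjoint. Thus all four numbers are finite, $\hat c^\uparrow\le c^\uparrow$, and $c^\downarrow\le\hat c^\downarrow$.

Fix $b_0\in J$. Lemma 5 gives $p$ near $H_{b_0}$ and $q$ near $L_{b_0}$ with $p\not\le q$, $\varphi^{b_0}(p)\gg p$ and $\varphi^{b_0}(q)\ll q$. These inequalities persist near $b_0$. So, for $b<b'$ near $b_0$, we have $H_b\ge p$ and $L_{b'}\le q$, and hence $H_b\not\le L_{b'}$.

Take the two fronts from Corollary 1 at any speed, and let $v$ be their common height and depth. The lower front reaches an equilibrium above $v$, and the upper front reaches one below $v$. Therefore the lower front reaches $H_{b'}$ or the upper front reaches $L_b$. The corresponding open half-lines cover $\mathbb R$, so

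$$c^\uparrow(b')<\hat c^\uparrow(b)\le c^\uparrow(b),\qquad c^\downarrow(b)\le\hat c^\downarrow(b)<c^\downarrow(b').\tag{D.1}$$

By subdividing $[b,b']$, we extend (D.1) to all $b<b'$ in $J$. This proves the monotonicity claims.

Let $b>b^*$. By Lemma 4, a lower bump reaches $H$ at each speed in the nonempty interval $(c^\uparrow,c^\downarrow)$. The constant $2$ is an upper bump at speed zero that reaches $H$. By Proposition 1, $H$ is $\lambda$-dominant whenever $\lambda c^\uparrow<1$.

Let $b<b^*$, and take $b'\in(b,b^*)$. Then

$$\hat c^\downarrow(b)<c^\downarrow(b')\le c^\uparrow(b')<\hat c^\uparrow(b).$$

So an upper bump reaches $L$ at each speed in the nonempty interval $(\hat c^\downarrow,\hat c^\uparrow)$. The constant $-1$ is a lower bump at speed zero that reaches $L$. Hence $L$ is $\lambda$-dominant whenever $\lambda\hat c^\downarrow<1$. $\square$

**D.2. Proof of Theorem 2.** Exclude $b^*$, and exclude the discontinuities and zeros of $c^\uparrow$ and $c^\downarrow$. This is a countable set. At every other $b$, (D.1) gives $\hat c^\uparrow=c^\uparrow$ and $\hat c^\downarrow=c^\downarrow$.

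*Part 1.* The first claim was proved in D.1. Let $\lambda c^*>1$. We show that no stationary equilibrium $e\neq L$ is dominant. The symmetric argument excludes every $e\neq H$.

Choose $b'>b$ so close to $b$ that $\hat c^\uparrow(b')>1/\lambda$ and $L_{b'}\le L+\varepsilon u$, where $L+\varepsilon u$ is as in Lemma 5. Game $b'$ has a rising upper front $\chi$ at speed $1/\lambda$ that reaches $L_{b'}$. Let $q$ be its depth. Then $e\not\le q$. Otherwise, iteration of $\varphi^{b'}$ would give $e\le L_{b'}\le L+\varepsilon u$, and iteration of $\varphi^b$ would give $e=L$.

Let $\delta=(b'-b)/\kappa$, $z=\Phi^{b'}\chi$, and $w=\Phi^{b'}_{1/\lambda}\chi\le\chi$. By Assumption 3, $w\ge L+\delta$ and $w(+\infty)\ge H+\delta$. Choose $R>0$ with $Ke^{-\rho R}\le\delta/2$. At $-\infty$, both $z$ and $w$ tend to $\varphi^{b'}(q)\ll q$. So we can shift $\chi$ to the right until

$$w(0)\le q,\qquad K|w(0)-z(0)|\le\tfrac\delta2e^{-\lambda R}.$$

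Let $\Delta=z-B^b(w(0),w)$ on $[0,\infty)$. We have $z=B^{b'}(z(0),\chi)$ and $B^b(w(0),w)\le B^{b'}(w(0),\chi)$. Hence $\Delta\ge-\frac\delta2e^{-\lambda R}$ everywhere. For $h\ge R$, (2.2) gives

$$\Delta(h)\ge z(h)-\Phi^b\chi(h)-\delta/2\ge\delta/2 .$$

Let $x^0$ stay at $L$ until a date $T$ and then follow the actions of $e$. This path stays below $e$ and converges to $e$, so it has $(\ell,\eta)$-episodes of $e$ for all $\ell,\eta$. If $T$ is large, then $x^0\le w-\delta/2$. Define $\bar x^\tau(t)=w(t-\tau)$. Since

$$w(h)=e^{-\lambda\tau}w(h+\tau)+\int_0^\tau\lambda e^{-\lambda u}z(h+u)\,du,$$

we obtain

$$(\bar x-\mathcal V\bar x)^\tau(\tau+h)\ge\tfrac\delta2e^{-\lambda\tau}+\int_0^\tau\lambda e^{-\lambda u}\Delta(h+u)\,du\ge\tfrac\delta2e^{-\lambda(\tau\wedge R)}-\tfrac\delta2e^{-\lambda R}\ge0 .$$

By comparison, $x^\tau(\tau)\le w(0)\le q$ for all $\tau$. Play does not converge to $e$.

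*Part 2.* Let $c^\uparrow<0$. Take a rising lower front $\psi$ at speed zero that reaches $H$. By (2.2), after a shift to the right, $B(L,\psi)\ge\psi$ on $[0,\infty)$. The iterates of $B(L,\cdot)$ increase from $\psi$ to an equilibrium path $x$ from $L$.

Let $\underline v$ and $\bar v$ be the lower and upper limits of $x$ at infinity. Assumptions 1 and 2 give $\underline v\ge\varphi(\underline v)$ and $\bar v\le\varphi(\bar v)$. The second inequality implies $\bar v\le H$. The first implies $\underline v\ge H$, because $\underline v$ is at least the height of $\psi$. So $x$ converges to $H$.

Let $c^\uparrow>0$, and let $x$ be any equilibrium path from $L$. Let $\tilde x$ equal $x\vee L$ on $[0,\infty)$ and $L$ before date $0$. By (2.2), $\tilde x\le\Phi\tilde x$. There is a rising upper front $\chi$ at speed zero that reaches $L$, and after a shift, $\tilde x\le\chi$. Thus $\tilde x\le\Phi^N\chi\to L$, and $x$ does not converge to $H$. The claim about $c^\downarrow$ is symmetric. $\square$

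## Appendix E. Proofs of Theorems 3 and 4

**E.1. An energy identity.** In the notation of Appendix A, let $\mathcal H(z,y)=\sum m_kG_k(y)$, where the sum is over all populations and types. Equations (A.1) and (A.2) read

$$\partial_z\mathcal H+f(x)=ry-\dot y,\qquad\partial_y\mathcal H=\dot z .$$

Define $\mathcal E(x,y,z)=\mathcal H(z,y)+f(x)\cdot(z-x)+F(x)$. Let $x$ be a Lipschitz path in $X$ and $(y,z)$ its response. Since $f=\nabla F$,

$$d\mathcal E=r\,y\cdot dz+(z-x)\cdot df(x).\tag{E.1}$$

The same identity holds along any Lipschitz curve of *constant* predictions $v$, with $(y,z)=(y(v),\varphi(v))$. Indeed, in that case $\partial_z\mathcal H+f=ry$ and $\partial_y\mathcal H=0$.

For $v\in X$, define the continuous function $\Pi(v)=\mathcal E(v,y(v),\varphi(v))$. Note that $\mathcal H$ equals $y\cdot\partial_y\mathcal H$ minus total adjustment costs. So, at stationary equilibria, this definition agrees with Section 6.

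**Lemma 6.** *There is a constant $C$ such that the following hold.*

1. *Let $x$ be a monotone Lipschitz path in $X$, whose limits at the two ends are $v^-\le v^+$ in some order. If $\Phi x\ge x-\varepsilon$, then $\Pi(v^+)\ge\Pi(v^-)-nYr-C\varepsilon$. If $\Phi x\le x+\varepsilon$, then $\Pi(v^-)\ge\Pi(v^+)-nYr-C\varepsilon$.*
2. *If $v\in X$ and either $\varphi(v)\ge v$ or $\varphi(v)\le v$, then $\Pi(\lim_k\varphi^k(v))\ge\Pi(v)-nYr$.*

*Proof.* For part 1, the paths $z=\Phi x$ and $f(x)$ are monotone in the same direction as $x$. By the estimates of Appendix A, $\mathcal E$ tends to $\Pi(v^\pm)$ at the two ends. Integrate (E.1). The first term contributes at most $nYr$ in absolute value. The second has the required sign, up to $\varepsilon$ times the total variation of $f(x)$.

For part 2, integrate (E.1) along the polygonal curve of constant predictions through $v,\varphi(v),\varphi^2(v),\dots$. If this sequence increases, then $\varphi(v')\ge v'$ at every point $v'$ of the curve. If it decreases, then $\varphi(v')\le v'$. In both cases the second term of (E.1) is nonnegative. $\square$

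**E.2. Proof of Theorem 3.** Let $D=2nY$. Apply Lemma 3, in either direction, with $c=0$, $\beta=-\delta$ and $\varepsilon=\delta/2$. We obtain $v_\delta$ and paths $\psi,\chi$ with

$$\Phi\psi\ge\psi+\delta/2,\qquad\Phi\chi\le\chi+3\delta/2 .$$

Thus $\psi$ is a lower front. Taking limits at the ends gives $|\varphi(v_\delta)-v_\delta|\le3\delta/2$. So every limit point $v$ of $v_\delta$, as $\delta\to0$, is a stationary equilibrium. We show that $v=e$.

The path $x=\Phi\chi\wedge e$ is monotone and Lipschitz, and its ends are $\varphi(v_\delta)\wedge e$ and $e$. By (P1) and (P3), $\Phi x\le x+O(\delta)$. Part 1 of Lemma 6 gives, in the limit, $\Pi(v\wedge e)\ge\Pi(e)-nYr$. Since $\varphi(v\wedge e)\le v\wedge e$, part 2 gives a stationary equilibrium $e'\le v\wedge e$ with $\Pi(e')\ge\Pi(e)-Dr$. By hypothesis, $e'=e$. Hence $v\ge e$. The same argument with $\Phi\psi\vee e$ shows that $v\le e$.

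Therefore $v_\delta\to e$. By part 2 of Lemma 6, the equilibrium reached by $\psi$ has potential at least $\Pi(\varphi(v_\delta))-nYr$. For small $\delta$, this equilibrium must be $e$.

So a rising and a falling lower front at speed zero reach $e$. Taking $\beta=+\delta$ gives the two upper fronts in the same way. Lemma 4 and Proposition 1 complete the proof. $\square$

**E.3. Time reversal.** The next lemma is a form of the time symmetry of Schrödinger bridges (see Léonard 2014).

**Lemma 7.** *If costs are entropic and $r=0$, then $\Phi$ commutes with the reversal $t\mapsto-t$.*

*Proof.* Let $\bar a_k,\bar d_k$ be the free rates. Then $a_k=\bar a_ke^{y_k}$, $d_k=\bar d_ke^{-y_k}$, $N_k^+=a_k-\bar a_k$ and $N_k^-=d_k-\bar d_k$. Let $(y,z)$ be the bounded solution of (A.1)–(A.2) for a prediction $x$. Define the bounded path

$$\hat y_k=\log\frac{m_k\bar d_k}{m_{k-1}\bar a_k}-y_k .$$

The rates that correspond to $\hat y$ satisfy $m_{k-1}\hat a_k=m_kd_k$ and $m_k\hat d_k=m_{k-1}a_k$. Hence $-\dot z_k=\hat a_km_{k-1}-\hat d_km_k$, and

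$$\dot m_k/m_k=\hat d_k+\hat a_{k+1}-a_{k+1}-d_k=G_k(\hat y)-G_k(y).$$

Together with (A.1), this gives $\frac d{dt}\hat y_k=f_k(x)+G_k(\hat y)-G_{k-1}(\hat y)$. Thus $(\hat y(-t),z(-t))$ is the bounded solution for the prediction $x(-t)$. $\square$

**E.4. Proof of Theorem 4.** First let $r=0$, and consider bumps at speed zero. Let $\underline e(b)$ be the supremum of the equilibria reached by lower bumps. Let $\bar e(b)$ be the infimum of those reached by upper bumps. The maximum of two lower bumps is a lower bump. So $\underline e(b)$ is the limit of an increasing sequence of reached equilibria, and it is itself an equilibrium. A symmetric statement holds for $\bar e(b)$.

By Lemmas 7 and 4, any equilibrium reached by a front at speed zero is also reached by a bump of the same kind, lower or upper. Lemma 2 and Corollary 1 then give

$$\underline e(b)\le\bar e(b)\le\underline e(b')\qquad\text{for }b<b'.$$

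So $\underline e$ is nondecreasing, and it is differentiable almost everywhere. Fix a point $b$ of differentiability. There $\underline e(b)=\bar e(b)$. Call this equilibrium $e$.

Differentiating $\underline e=\varphi^b(\underline e)$ gives $\underline e'=D\varphi(e)\,\underline e'+\partial_b\varphi$. Here $\underline e'\ge0$, and $\partial_b\varphi\gg0$ by Assumption 3. Hence $\underline e'\gg0$ and $D\varphi(e)\,\underline e'\ll\underline e'$, so $e$ is stable. In particular, $e$ is isolated. It is therefore reached by a lower bump with some height $p$, and by an upper bump with some depth $q$. We have $p\ll e\ll q$, and $e$ is the only equilibrium between $p$ and $q$.

The operator $\Phi$ is continuous in $r$, uniformly over paths. So both bumps remain bumps for small $r>0$. By compactness and the implicit function theorem, for small $r$ there is exactly one stationary equilibrium between $p$ and $q$. Both bumps reach it, and Proposition 1 applies. $\square$

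## Appendix F. Proof of Theorem 5

**The game.** Take two populations as in Section 3, with switching rates $\mu_1,\mu_2$, a common $\nu$, and

$$f_j(v)=v_j-\tfrac12+\varepsilon\big(v_{3-j}-\tfrac12\big)+b .$$

The game has a potential. Let $U,W_j,W_j'$ be independent exponential variables with rates $1$, $\mu_j$ and $r+\mu_j$. The function

$$P_j(c)=\Pr(W_j'-W_j+cU>0)$$

is continuous and strictly increasing from $0$ to $1$. Define $c_j$ by $P_j(c_j)=\frac12$. Since $P_j(0)=\mu_j/(r+2\mu_j)<\frac12$, we have $c_j>0$. Also, $c_j\to0$ as $\mu_j\to\infty$.

Fix $r$ and $\mu_1$, and take $\mu_2$ so large that $c_2<c_1$. Let $\alpha=(c_1-c_2)/3$. Choose, in this order and for both $j$:

- $\varepsilon\in(0,1)$ such that $|P_j(c_j\pm\alpha)-\frac12|\ge\varepsilon$;
- $\alpha'>0$ such that $|P_j(c_j\pm\alpha')-\frac12|\le\varepsilon/8$;
- $\omega=\varepsilon/64$, and $\nu>0$ such that $\Lambda(-\varepsilon/(8\nu))\le\omega$.

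Let $|b|\le\varepsilon/8$. Fix $\lambda>0$, a stationary equilibrium $e$, and $\ell,\eta>0$.

**The dynamic in terms of plans.** Let $p_j(s,t)$ be the probability of choosing type $1$ at date $t$, in the plan adopted at time $s/\lambda$. Labels $s<0$, with density $e^s$, index the initial plans. For $t<0$, let $p_j$ equal the initial state. The law of motion in (3.1) is linear, so for $t\ge\tau\ge0$,

$$x_j^\tau(t)=\mathbb E\,p_j\big(\lambda\min\{\tau,t-W_j\}-U,\;t-W_j\big),\tag{F.1}$$

$$p_j(\lambda\tau,t)=\Lambda\big(\mathbb Ef_j(x^\tau(t+W_j'))/\nu\big).\tag{F.2}$$

This is an order-preserving Volterra equation for $p$. It obeys a comparison principle by the argument of Appendix C.

**Initial plans.** Let $t_k=(k_0+k)^2$. For population $j$, define the *cone* and the *kite* at $t_k$ by

$$\text{cone: }|t-t_k-c_js|\le\ell'+\alpha s,\qquad\text{kite: }|t-t_k-c_js|\le\min\{\ell'+\alpha s,\;M-\alpha's\}.$$

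Each kite is bounded. For $s<0$, let $p_j=e_j$ on the kites of population $j$, and let $p_j=\omega$ elsewhere. The initial state is $\omega$. Choose the remaining constants as follows.

1. Take $\ell'$ so large that, by (F.1), $x^0$ has $(\ell,\eta)$-episodes of $e$ for all $M\ge\ell'$ and large $k_0$.
2. The two cones at $t_k$ separate linearly in $s$. A point of a cone outside its kite has $s>(M-\ell')/(\alpha+\alpha')$. Take $M$ so large that, from any such point $(s,t)$ of population $j$, the point $(s-U,\,t+W_j'-W_{3-j})$ lies in the other cone with probability at most $\omega$.
3. Take $k_0$ so large that all points of all kites satisfy $t>0$ and $\lambda t-s\ge\log(1/\omega)$. Also require that, from any $(s,t)$, each point $(s-U,\,t+W_j'-W_i)$ lies with probability at most $\omega$ in kites other than those at the $t_k$ nearest to $t$.

**An upper bound.** Let $\bar p_j$ equal $1$ on the kites of population $j$ and $\omega$ elsewhere. Substitute $\bar p$ into (F.1) and (F.2), at a point $(s,t)=(\lambda\tau,t)$ outside the kites of population $j$.

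If the minimum in (F.1) differs from $\tau$, the sampled point lies in a kite only if $U\ge\log(1/\omega)$. This has probability $\omega$. Thus, for $i=1,2$,

$$\mathbb E\,x_i^\tau(t+W_j')\le3\omega+\Pr\big((s-U,\,t+W_j'-W_i)\text{ is in the kite of population $i$ at the nearest }t_k\big).$$

If $(s,t)$ lies outside a half-plane $\{t\ge cs+\text{const}\}$, then $(s-U,\,t+W_j'-W_j)$ lies inside it with probability at most $P_j(c)$. For a half-plane $\{t\le cs+\text{const}\}$, the bound is $1-P_j(c)$. There are two cases.

- If $(s,t)$ is outside the cone of population $j$, we use $c=c_j\mp\alpha$ and get
$$\mathbb Ef_j\le-\varepsilon+3\omega+\varepsilon/2+\varepsilon/8\le-\varepsilon/8 .$$
- If $(s,t)$ is inside the cone, we use $c=c_j\pm\alpha'$ and the choice of $M$, and get
$$\mathbb Ef_j\le\varepsilon/8+3\omega+\varepsilon\big(4\omega-\tfrac12\big)+\varepsilon/8\le-\varepsilon/8 .$$

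In both cases, the right-hand side of (F.2) is at most $\omega$. By comparison, $p\le\bar p$. Equation (F.1) and the choice of $k_0$ then give $x^\tau(\tau)\le2\omega$ for all $\tau$.

The family of games is invariant under $(v,b)\mapsto(1-v,-b)$. So there are also initial plans with $(\ell,\eta)$-episodes of $e$ for which $x^\tau(\tau)\ge1-2\omega$ for all $\tau$. Play cannot converge to $e$ in both cases. Since $\ell$ and $\eta$ were arbitrary, $e$ is not $\lambda$-dominant. $\square$
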